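\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dc}{\operatorname{dc}}

\begin{document}

\title{PAC-Bayes Analysis of Learned View Splits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
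How much can a multi-view classifier gain by learning the split of its features into views? We average the Gaussian view agreement prior of Sun, Shawe-Taylor and Mao over all splits, and consider the tasks that some posterior solves at a KL cost of order $k$. We then count the fixed features that a linear classifier needs to solve all these tasks, up to a constant factor in the error. In the worst case over input distributions the count is $\Theta(k)$ without a split, $\Theta(k^2)$ for two views, and $\Theta(e^k)$ for three or more views. The last order is the largest possible for any prior. The two-view upper bound requires no margin, is independent of the dimensionality, and is attained by explicit random features. For the squared loss these features lose only a factor $1+\eta$ in the error. Least squares can therefore replace the search over exponentially many two-view splits, at the price of squaring the complexity term.
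\end{abstract}

\section{Introduction}

Multi-view learning divides the features of an example into groups, called views, and favors predictors whose views agree \citep{Blum98}. Many data sets come without such a division, and it is then common to manufacture one. The features may be assigned to views at random \citep{Nigam00,Brefeld06}, or the assignment may be optimized together with the classifier \citep{Chen11}.

Generalization theory has mostly treated the views as given; see the survey of \citet{Mey19}. \citet{Rosenberg07} bounded the Rademacher complexity of co-regularized classes, and \citet{Sindhwani08} showed that co-regularization with given views amounts to learning with a single kernel. \citet{Sun14} expressed view agreement through a Gaussian prior that depends on the input distribution, and derived PAC-Bayes bounds from it. They named the choice of a split as an open question and did not pursue it. The later PAC-Bayes analyses of \citet{Goyal17} and \citet{Sun22} also start from given views. Closer to our subject, \citet{Wang10} discussed view splits through a graph-based analysis of co-training, and \citet{McWilliams13} analyzed views made of random features. Neither quantifies the advantage of a split chosen with the labels over a kernel chosen without them.

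We determine this advantage for the prior of \citet{Sun14}. With $d$ features there are $2^d$ assignments to two views, each with its own kernel. Choosing among kernels can be very powerful. For instance, selecting one of $d$ independent features costs $\ln d$ in a PAC-Bayes bound, whereas a fixed representation that serves every possible selection needs dimension of order $d$. One might expect a similar exponential advantage from learning a split. We show that this is wrong for two views and right for three. If $\dc_v(k)$ is the number of fixed features needed to match a learned split into $v$ views at PAC-Bayes complexity $k$, then
\[
\dc_1(k)=\Theta(k),\qquad \dc_2(k)=\Theta(k^2),\qquad \dc_v(k)=\Theta(e^k)\quad (v\ge3).
\]
The precise statement is Theorem~\ref{thmMain}.

Our measure of a fixed representation is a version of the distribution dependent dimension complexity of \citet{Kamath20}. The standard way to bound it is to apply a random projection to a kernel with a large margin \citep{Arriaga99,BenDavid02}. Here the kernel varies with the task, the posterior is arbitrary, and there need be no margin. To our knowledge, the only dimensionality-independent bound previously available in this situation is the packing bound $e^k$, which holds for every prior.

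The improvement to $k^2$ starts from a special property of the two-view prior. Changing the split only changes the signs of the weights, so the averaged prior is the law of the entrywise product of a Gaussian vector and a random sign vector. We prove that each of these factors can be replaced by a vector in a random subspace of dimension $O(k)$. The product then lies in a subspace of dimension $O(k^2)$.

Section~\ref{secPre} recalls the PAC-Bayes bound and defines the priors. Section~\ref{secUp} gives the two-view upper bounds and Section~\ref{secLow} the lower bounds, which are combined in Section~\ref{secMain}. Section~\ref{secAlg} describes the resulting algorithms, and Section~\ref{secCon} concludes. The longer proofs are in the appendices.

\section{PAC-Bayes Bound and Specialization to Learned Splits}
\label{secPre}

A \emph{task} is a distribution $\D$ of $(\bx,y)\in\R^d\times\{-1,1\}$ for which $M=\E(\bx\bx^\top)$ is finite. The true error and the squared error of a weight vector are
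\[
e_\D(\bu)=\Pr(y\,\bu^\top\bx\le0),\qquad R_\D(\bu)=\E(y-\bu^\top\bx)^2 .
\]
Ties count as errors, and $e_\D\le R_\D$. For a posterior $Q$, let $E_{Q,\D}$ be the average of $e_\D$ under $Q$, and let $\hat E_{Q,S}$ be its counterpart on a sample $S$ of size $m$. We write $\circ$ for the entrywise product and $\Pi_U$ for the orthogonal projection onto $U$. The letter $C$ denotes universal constants.

\begin{theorem}[PAC-Bayes bound \citep{Langford05}, relaxed by Pinsker's inequality]
\label{thmPB}
For any task $\D$, prior $P$ and $\delta\in(0,1]$, with probability at least $1-\delta$ over $S\sim\D^m$, every $Q$ satisfies
\[
E_{Q,\D}\le \hat E_{Q,S}+\sqrt{\frac{KL(Q\|P)+\ln\frac{m+1}{\delta}}{2m}} .
\]
\end{theorem}

To judge a prior independently of any particular family of posteriors, define the \emph{complexity} of a task by
\[
\kappa_\varepsilon(P,\D)=-\ln P\{\bu:e_\D(\bu)\le\varepsilon\}.
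\]
Up to constant factors this is the least KL cost of an accurate posterior. Indeed, conditioning $P$ on $\{e_\D\le\varepsilon\}$ gives a posterior with $E_{Q,\D}\le\varepsilon$ and $KL(Q\|P)=\kappa_\varepsilon$. Conversely, $E_{Q,\D}\le\varepsilon/2$ implies $Q\{e_\D\le\varepsilon\}\ge1/2$, and the data processing inequality gives $\kappa_\varepsilon\le2KL(Q\|P)+2\ln2$. In particular, minimizing the bound of Theorem~\ref{thmPB} learns a task of complexity $k\ge1$ from $O(k)$ labels, for any fixed confidence and any fixed excess over $\varepsilon$.

A \emph{split} into $v$ views is a map $\omega:\{1,\ldots,d\}\to\{1,\ldots,v\}$. Let $\bu^{(i)}$ be $\bu$ with the coordinates outside view $i$ set to zero. For $\sigma>0$ the view agreement prior is
\[
P_\omega(\bu)\propto\N(\mathbf 0,\I)\times
\exp\Big\{-\frac1{2\sigma^2}\sum_{i<j}\E\big(\bx^\top\bu^{(i)}-\bx^\top\bu^{(j)}\big)^2\Big\}.
\]
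For $v=2$ this is the origin-centered prior of \citet{Sun14}. For larger $v$ it uses the usual sum of pairwise disagreements \citep{Brefeld06}. To let the learner choose the split, we take
\[
\bar P_v=v^{-d}\sum_\omega P_\omega .
\]
A posterior on pairs $(\omega,\bu)$ has a divergence from the joint prior at least as large as that of its $\bu$-marginal from $\bar P_v$. Thus $\kappa_\varepsilon(\bar P_v,\D)$ accounts both for selecting one split and for averaging over many.

Fix $0<\varepsilon<\varepsilon'<1/2$. We define $\dc_v(k)$ as the least $n$ with the following property. For every $d$, every $\sigma$ and every input distribution, there is a feature map $\phi:\R^d\to\R^n$ such that each task $\D$ with this input distribution satisfies
\[
\kappa_\varepsilon(\bar P_v,\D)\le k
\quad\Longrightarrow\quad
\Pr\big(y\,\bw^\top\phi(\bx)\le0\big)\le\varepsilon'\ \text{ for some }\bw\in\R^n .
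\]
The map $\phi$ may be nonlinear and may depend on the input distribution, but not on the labels.

\section{Two-view Upper Bounds}
\label{secUp}

Encode a two-view split by $\bs\in\{-1,1\}^d$. The vector $\tilde\bx=[\bx_1^\top,-\bx_2^\top]^\top$ of \citet{Sun14} then becomes $\bs\circ\bx$.

\begin{lemma}
\label{lemRep}
Let $\Sigma=(\I+M/\sigma^2)^{-1}$. Then $\bar P_2$ is the law of $\bg\circ\bs$, where $\bg\sim\N(\mathbf 0,\Sigma)$ and $\bs$ is an independent uniform sign vector.
\end{lemma}
\begin{proof}
Put $D=\operatorname{diag}(\bs)$. Since $\bu^{(1)}-\bu^{(2)}=D\bu$ and $D^2=\I$, the prior of this split is a centered Gaussian with covariance $(\I+DMD/\sigma^2)^{-1}=D\Sigma D$.
\end{proof}

In particular, the logarithmic determinant $\ln|\I+\E(\tilde\bx\tilde\bx^\top)/\sigma^2|$ in the bounds of \citet{Sun14} is the same for all splits. We now treat the two factors separately, beginning with the Gaussian one.

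\begin{theorem}[Gaussian factor]
\label{thmHit}
Let $\bg_1,\bg_2,\ldots$ be independent draws from a centered Gaussian distribution on $\R^d$. Let $A$ be a Borel set with $\Pr(\bg_1\in A)\ge e^{-K}$, where $K\ge1$. If $n\ge CK$, then with probability at least $1-e^{-K}$ the span of $\bg_1,\ldots,\bg_n$ contains a point of $A$.
\end{theorem}

The proof is given in Appendix~\ref{appHit}. \citet{Gordon88} gave a condition for a random subspace to miss a set. \citet{Klartag11} used hypercontractivity and the Radon transform, as we also do, to show that a random subspace of half the ambient dimension samples a set accurately. Our application needs a dimension independent of $d$ and an exact intersection with a set that has no regularity.

The same statement is false for signs: when $d$ is large, the span of a few random sign vectors contains no sign vectors besides these and their negatives. However, a random subspace still contains a good classifier.

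\begin{theorem}[Sign factor]
\label{thmSign}
Let $\ba$ be a random vector in $\R^d$ with finite second moments, and put $e(\bz)=\Pr(\bz^\top\ba\le0)$ and $R(\bz)=\E(1-\bz^\top\ba)^2$. Let $K\ge1$, $\varepsilon>0$ and $\eta\in(0,1]$. Let $Z$ be the span of $n\ge CK/\eta^2$ independent standard Gaussian vectors.
\begin{itemize}
\item[(a)] If at least a fraction $e^{-K}$ of the sign vectors satisfy $e(\bs)\le\varepsilon$, then with probability at least $1-e^{-K}$ some $\bz\in Z$ satisfies $e(\bz)\le6\varepsilon+\eta$.
\item[(b)] If at least a fraction $e^{-K}$ of the sign vectors satisfy $R(\bs)\le\varepsilon$, then with probability at least $1-e^{-K}$ some $\bz\in Z$ satisfies $R(\bz)\le(1+\eta)\varepsilon$.
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{appSign}. Part (a) cannot rely on the mean of the good sign vectors, since the error is not convex. Instead we find two good sign vectors $\bc+\bD$ and $\bc-\bD$ that are nearly opposite. Wherever both are correct, $\bc^\top\ba>|\bD^\top\ba|$. Their short midpoint $\bc$ therefore has a margin, although none was assumed.

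\begin{theorem}[Two-view random feature bound]
\label{thmUp}
Let $k\ge1$, $\varepsilon>0$, $\eta,\delta\in(0,1]$ and $K=k+\ln(2/\delta)$. Put $n_1=\lceil CK\rceil$ and $n_2=\lceil CK/\eta^2\rceil$. Draw independently $\bg_1,\ldots,\bg_{n_1}\sim\N(\mathbf 0,\Sigma)$ and $\bz_1,\ldots,\bz_{n_2}\sim\N(\mathbf 0,\I)$, and let $\mathcal H$ be the span of the $n_1n_2$ vectors $\bg_i\circ\bz_j$. For any task $\D$, each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] If $\bar P_2\{e_\D\le\varepsilon\}\ge e^{-k}$, then some $\bu\in\mathcal H$ has $e_\D(\bu)\le6\varepsilon+\eta$.
\item[(b)] If $\bar P_2\{R_\D\le\varepsilon\}\ge e^{-k}$, then some $\bu\in\mathcal H$ has $R_\D(\bu)\le(1+\eta)\varepsilon$.
\end{itemize}
\end{theorem}
\begin{proof}
For (a), let $A$ be the set of $\bg$ with $\Pr_\bs(e_\D(\bg\circ\bs)\le\varepsilon)\ge e^{-k}/2$. Lemma~\ref{lemRep} gives $e^{-k}\le\Pr(\bg\in A)+e^{-k}/2$, so $\Pr(\bg\in A)\ge e^{-k}/2\ge e^{-K}$. By Theorem~\ref{thmHit}, except with probability $e^{-K}\le\delta/2$, the span of the $\bg_i$ contains some $\bg\in A$.

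Condition on the $\bg_i$ and apply Theorem~\ref{thmSign}(a) to $\ba=y\,\bg\circ\bx$. Except with a further probability $\delta/2$, the span of the $\bz_j$ contains $\bz$ with $e_\D(\bg\circ\bz)\le6\varepsilon+\eta$. By bilinearity $\bg\circ\bz\in\mathcal H$. Part (b) follows in the same way, since $(y-(\bg\circ\bz)^\top\bx)^2=(1-\bz^\top\ba)^2$.
\end{proof}

The proof uses no relation between $\Sigma$ and $\D$. It therefore also covers the semi-supervised prior in which $M$ is replaced by an average over unlabeled examples.

\section{Lower Bounds}
\label{secLow}

Call $r$ tasks with a common input distribution \emph{independent} if their labels $\xi_1,\ldots,\xi_r$ are functions of $\bx$ and are independent uniform signs. A standard counting argument shows that such tasks need many features.

\begin{lemma}
\label{lemCount}
Suppose that linear classifiers on one feature map $\phi:\R^d\to\R^n$ have average error at most $\varepsilon'<1/2$ on $r$ independent tasks. Then $n\ge cr$, where $c>0$ depends only on $\varepsilon'$.
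\end{lemma}
\begin{proof}
We may assume $n\le r/2$. Let $\hat\xi_i=1$ if $\bw_i^\top\phi(\bx)>0$, and $\hat\xi_i=-1$ otherwise. Write $h$ for the binary entropy in bits. By Sauer's lemma, the vector $\hat{\bm\xi}$ takes at most $\sum_{j\le n}\binom rj\le2^{rh(n/r)}$ values. Independence, Fano's inequality and the concavity of $h$ then give
\[
rh(n/r)\ge I(\bm\xi;\hat{\bm\xi})\ge\sum_iI(\xi_i;\hat\xi_i)\ge r(1-h(\varepsilon')).\qedhere
\]
\end{proof}

Both constructions below use small $\sigma$. As $\sigma\to0$, the prior $P_\omega$ converges weakly to the standard Gaussian on the \emph{agreement subspace}
\[
\{\bu:\bu^{(i)}-\bu^{(j)}\in\ker M\text{ for all }i,j\}.
\]
An open set whose mass under the limit of $\bar P_v$ exceeds $e^{-k}$ therefore has mass exceeding $e^{-k}$ under $\bar P_v$ for all sufficiently small $\sigma$.

\subsection{Two Views}

\begin{theorem}[Two-view lower bound]
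\label{thmLow2}
Let $\varepsilon\in(0,1)$ and let $t\ge2$ be a power of two. There are $t(t-1)$ independent tasks with finite support such that, for all sufficiently small $\sigma$, each satisfies
\[
\bar P_2\{e_\D\le\varepsilon\}\ge\bar P_2\{R_\D<\varepsilon\}\ge e^{-7t/\varepsilon}.
\]
For $\bar P_1$ the same holds with $t$ independent tasks.
\end{theorem}
\begin{proof}
Take $t$ blocks of $t$ features. Let $\mathbf 1,\bh_1,\ldots,\bh_{t-1}$ be the rows of a Hadamard matrix, and put $H=2\sqrt{t/\varepsilon}$. With independent uniform signs $\xi_{bl}$, let block $b$ of $\bx$ be $(H\sqrt t)^{-1}\sum_l\xi_{bl}\bh_l$. Task $(b,l)$ has label $\xi_{bl}$.

The kernel of $M$ is spanned by the indicator vectors of the blocks. By Lemma~\ref{lemRep}, under the limiting prior block $b$ of $\bu$ is $\zeta_b\bs_b/\sqrt t$, where the $\zeta_b$ are standard normal and the $\bs_b$ are uniform sign vectors, all independent. Hence
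\[
\bu^\top\bx=\sum_{b,l}c_{bl}\xi_{bl},\qquad
c_{bl}=\frac{\zeta_b\,\bh_l^\top\bs_b}{Ht},\qquad
\sum_lc_{bl}^2\le\frac{\zeta_b^2}{H^2}.
\]
For task $(b,l)$, consider the event that $\bs_b=\bh_l$, that $\zeta_b\in[H,H+1]$ and that $\sum_{b'\ne b}\zeta_{b'}^2\le2t$. On this event $R_\D(\bu)\le(1+2t)/H^2<\varepsilon$. Using Markov's inequality for the third condition, its probability is at least
\[
2^{-t}\cdot\frac{e^{-(H+1)^2/2}}{\sqrt{2\pi}}\cdot\frac12>e^{-7t/\varepsilon}.
\]
As $\{R_\D<\varepsilon\}$ is open, the claim follows. For $\bar P_1=\N(\mathbf 0,\I)$, take $\bx=(\xi_1,\ldots,\xi_t)/H$ and $\bu=(\zeta_1,\ldots,\zeta_t)$, and use the same event without the condition on $\bs_b$.
\end{proof}

The square has a simple source here. The learner pays order $t$ to single out a block and order $t$ to split it correctly, and these costs add. A fixed representation has to provide for every block and every $\bh_l$, so its costs multiply.

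\subsection{Three or More Views}

With three views Lemma~\ref{lemRep} has no analogue. The dimension of the agreement subspace depends on the split, so a split can switch whole blocks of features on and off.

\begin{theorem}[Many-view lower bound]
\label{thmLow3}
Let $v\ge3$ and let $k$ be sufficiently large in terms of $v$. There are at least $e^k/(12v^v)$ independent tasks with finite support such that, for all sufficiently small $\sigma$, each satisfies $\bar P_v\{e_\D=0\}\ge e^{-k}$.
\end{theorem}
\begin{proof}
Let $t$ be the largest integer with $p=v!\,v^{-vt}\ge6e^{-k}$, and put $r=\lfloor1/p\rfloor\ge e^k/(12v^v)$. Take $r$ blocks, each consisting of $v$ groups of $t$ features. Let $L_b$ be the space of vectors that are supported on block $b$, are constant on each of its groups, and have zero sum. Choose an orthonormal basis $\bh_1,\bh_2,\ldots$ of the orthogonal complement of $\bigoplus_bL_b$ whose first $r$ elements are the normalized indicator vectors of the blocks. Let $\bx=\sum_l\xi_l\bh_l$ with independent uniform signs, so that $\ker M=\bigoplus_bL_b$. Task $b\le r$ has label $\xi_b$.

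Call a block \emph{aligned} if each view contains one of its groups entirely. Under a uniform split, the blocks are aligned independently with probability $p$. The agreement subspace is a direct sum over the blocks, so consider an element $\bu$ supported on block $b$.

If the block is aligned, the conditions $\bu^{(i)}-\bu^{(j)}\in L_b$ say exactly that $\bu$ is a multiple of $\bh_b$. If it is not aligned, we claim that $\bu\in L_b$. To see this, suppose that $\bu^{(i)}$ is nonzero at some coordinate of a group $G$. For each $j\ne i$, the vector $\bu^{(i)}-\bu^{(j)}$ is then a nonzero constant on $G$, so $G$ lies in the union of views $i$ and $j$. There are at least two choices of $j$, and hence $G$ lies in view $i$. In an unaligned block this cannot happen for every $i$, so $\bu^{(j)}=\mathbf 0$ for some $j$. All the $\bu^{(i)}$ then belong to $L_b$, which proves the claim.

Under the limiting prior we thus have $\bu^\top\bx=\sum_{b\text{ aligned}}\zeta_b\xi_b$ with independent standard normal $\zeta_b$. Task $b$ is solved without error when $b$ is the only aligned block and $\zeta_b>0$. This has probability $p(1-p)^{r-1}/2\ge p/(2e)>e^{-k}$. The set $\{e_\D=0\}$ is open because the support is finite, and the theorem follows.
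\end{proof}

\section{Fixed Features versus Learned Splits}
\label{secMain}

A packing argument turns the task-by-task guarantee of Theorem~\ref{thmUp} into one representation for all tasks. This gives our main result.

\begin{theorem}[Value of a learned split]
\label{thmMain}
Fix $0<8\varepsilon<\varepsilon'<1/2$. As $k\to\infty$,
\[
\dc_1(k)=\Theta(k),\qquad\dc_2(k)=\Theta(k^2),\qquad\dc_v(k)=\Theta(e^k)\quad(v\ge3),
\]
with constants depending only on $\varepsilon$, $\varepsilon'$ and $v$.
\end{theorem}
\begin{proof}
The lower bounds follow from Lemma~\ref{lemCount} with Theorem~\ref{thmLow3}, and with Theorem~\ref{thmLow2} for the largest power of two $t\le\varepsilon k/7$.

For the upper bounds, fix the input distribution and $\sigma$. Among the tasks of complexity at most $k$, choose a maximal family $\D_1,\ldots,\D_r$ whose sets $\{e_{\D_i}\le\varepsilon\}$ are disjoint. Each set has prior mass at least $e^{-k}$, so $r\le e^k$. By maximality, for every task $\D$ of complexity at most $k$ there are $i$ and $\bu_0$ with $e_\D(\bu_0)\le\varepsilon$ and $e_{\D_i}(\bu_0)\le\varepsilon$. Generate the labels of $\D$ and $\D_i$ on a common input. They coincide whenever $\bu_0$ predicts both correctly, and therefore
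\[
e_\D(\bu)\le e_{\D_i}(\bu)+2\varepsilon\quad\text{for all }\bu .
\]
It now suffices to find a subspace that contains, for each $i$, a vector with $e_{\D_i}\le\varepsilon'-2\varepsilon$. The inner products of $\bx$ with a basis of that subspace form the feature map.

For any $v$, one good vector for each $\D_i$ gives dimension at most $e^k$. For $v=2$, apply Theorem~\ref{thmUp}(a) with $\eta=\varepsilon'-8\varepsilon$ and $\delta=e^{-k-1}$. By the union bound, some space $\mathcal H$ of dimension $O(k^2/\eta^2)$ serves all the $\D_i$. For $v=1$, apply Theorem~\ref{thmHit} with $K=k+1$ to the sets $\{e_{\D_i}\le\varepsilon\}$, again with a union bound.
\end{proof}

The argument for $v=1$ applies to every centered Gaussian prior. A split fixed without the labels, whether at random or by design, is therefore matched by $O(k)$ features. The quadratic and exponential gains come entirely from letting the labels choose the split.

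The uniform weights in $\bar P_2$ can be relaxed. If no split has weight above $e^b2^{-d}$, the upper bound holds with $k+b$ in place of $k$. Some restriction is necessary: with a single block in Theorem~\ref{thmLow2} and equal weights on the splits $\bh_1,\ldots,\bh_{t-1}$, there are $t-1$ independent tasks of complexity at most $\ln(2t)$ for small $\sigma$.

\section{Learning Algorithms}
\label{secAlg}

Theorem~\ref{thmUp} leads to the procedure in Table~\ref{tabAlg}, which never examines a split.

\begin{table}[htb]
\caption{Learning with Random Product Features}
\label{tabAlg}
\centering
\begin{tabular}{p{0.9\textwidth}}
\hline\noalign{\smallskip}
{\bf Input:} $m$ labeled examples, the matrix $M$, and parameters $\sigma,k,\eta,\delta$.\\
{\bf Algorithm:}\\
\quad 1\; Draw $\bg_1,\ldots,\bg_{n_1}$ and $\bz_1,\ldots,\bz_{n_2}$ as in Theorem~\ref{thmUp}.\\
\quad 2\; Form the $n=n_1n_2$ features $\phi_{ij}(\bx)=(\bg_i\circ\bz_j)^\top\bx$.\\
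\quad 3\; Fit a linear function of these features, either (a) by minimizing the training error, or (b) by minimum-norm least squares with predictions clipped to $[-1,1]$.\\
{\bf Output:} The fitted predictor.\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

\begin{corollary}
Here $n\le C(k+\ln(2/\delta))^2/\eta^2$. If $\bar P_2\{e_\D\le\varepsilon\}\ge e^{-k}$, then with probability at least $1-2\delta$ version (a) has true error at most
\[
6\varepsilon+\eta+C\sqrt{\frac{n+\ln(1/\delta)}m}.
\]
If $\bar P_2\{R_\D\le\varepsilon\}\ge e^{-k}$, then with probability at least $1-\delta$ over the features, the squared error of version (b), averaged over the sample, is at most
\[
(1+\eta)\varepsilon+\frac{8n}{m+1}.
\]
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thmUp} with the VC bound for halfspaces in $\R^n$, and with Theorem~1 of \citet{Mourtada21}. The latter states that, for $|y|\le1$ and any distribution of $n$ features, clipped least squares exceeds the risk of the best linear predictor by at most $8n/(m+1)$ in expectation.
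\end{proof}

Version (b) runs in time polynomial in $d$, $n$ and $m$. We make no such claim for version (a).

No fixed kernel can improve the order $k^2$ in the number of labels. This follows from the representer argument of \citet{Kamath20}. Suppose a method outputs a linear combination of kernel functions centered at its $m$ training inputs, and has expected error at most $\varepsilon'<1/2$ on each task of Theorem~\ref{thmLow2}. The training inputs have the same law for all these tasks. Some realization of them therefore gives an $m$-dimensional feature map with average error at most $\varepsilon'$, and Lemma~\ref{lemCount} forces $m=\Omega(k^2)$. With the tasks of Theorem~\ref{thmLow3} it forces $m=\Omega(e^k)$. In both cases $O(k)$ labels suffice when the split is learned.

\section{Conclusion}
\label{secCon}

Under the view agreement prior, learning a split into two views gives at most a quadratic advantage over fixed features, and this advantage is attained. With three views the advantage can be as large as for any prior. The difference arises because a two-view split only reflects the prior, while a three-view split can change which directions it suppresses.

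These results concern worst-case orders of growth. Our universal constants are far too large for numerical use, and the lower bounds rely on constructed distributions with strongly enforced agreement. We have not determined whether the factor $6$ for classification can be removed, nor the best dependence on $\eta$. The priors of \citet{Sun14} whose centers depend on the labels are not covered. It would also be interesting to know whether a polynomial-time method can learn a two-view split from $o(k^2)$ labels.

\appendix
\section{Proof of Theorem~\ref{thmHit}}
\label{appHit}

Replacing $A$ by its preimage under a square root of the covariance, we may assume that the $\bg_i$ have the standard Gaussian law $\mu$. The event that a span meets a Borel set is analytic, and hence measurable for the completed measure.

We first compare a random three-dimensional subspace with an Ornstein--Uhlenbeck path. The use of first entrance together with a second moment is classical in potential theory; see \citet{Benjamini95}.

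\begin{lemma}
\label{lemOU}
Let $(X_t)_{0\le t\le2}$ be the continuous centered Gaussian process in $\R^d$ with $\E X_tX_{t'}^\top=e^{-|t-t'|}\I$. For every open set $G$,
\[
\Pr\big(\operatorname{span}(\bg_1,\bg_2,\bg_3)\cap G\ne\emptyset\big)\ge\tfrac12\Pr(X_t\in G\text{ for some }t).
\]
\end{lemma}
\begin{proof}
By continuity of the paths it is enough to consider finitely many times $t_1<\cdots<t_n$. Let $p>0$ be the probability that some $X_{t_i}$ lies in $G$, and let $\iota$ be the first such index. Put $f_i(\bx)=\Pr(\iota=i\mid X_{t_i}=\bx)$ and $f=\sum_if_i$. These functions can be taken to vanish outside $G$, and $\int f\,d\mu=p$. For $i\le j$ the Markov property gives $\E[f_i(X_{t_i})f_j(X_{t_j})]=\E[\mathbf 1\{\iota=i\}f_j(X_{t_j})]$. Summing over $i\le j$ yields
\begin{equation}
\E\Big(\sum_if_i(X_{t_i})\Big)^2\le2p.\label{eqEnergy}
\end{equation}

Let $f^{[q]}$ denote the Hermite component of $f$ of degree $q$. Standard Gaussian vectors $X,X'$ that are jointly Gaussian with cross-covariance $\rho\I$ satisfy $\E f_i(X)f_j(X')=\sum_q\rho^q\langle f_i^{[q]},f_j^{[q]}\rangle$. The left side of (\ref{eqEnergy}) is therefore
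\[
\sum_{q\ge0}\sum_{i,j}e^{-q|t_i-t_j|}\langle f_i^{[q]},f_j^{[q]}\rangle .
\]
The measure $\nu_q=\frac12(\delta_0+\delta_2+q\,dt)$ on $[0,2]$ has mass $1+q$, and $\int e^{-q|t-t'|}\nu_q(dt')=1$ for all $t\in[0,2]$. The Cauchy--Schwarz inequality for the positive semi-definite kernel $e^{-q|t-t'|}$ thus gives
\[
\Big(\sum_ic_i\Big)^2\le(1+q)\sum_{i,j}c_ic_je^{-q|t_i-t_j|}
\]
for all real $c_i$. Applying this to each Hermite coefficient, we get $\sum_q\|f^{[q]}\|^2/(1+q)\le2p$.

Let $Y$ be the average of $f(\alpha_1\bg_1+\alpha_2\bg_2+\alpha_3\bg_3)$ over the unit vectors $\bm\alpha\in\R^3$. Then $\E Y=p$. The inner product $\rho$ of two independent uniform unit vectors in $\R^3$ is uniform on $[-1,1]$, so
\[
\E Y^2=\sum_q\E[\rho^q]\,\|f^{[q]}\|^2\le\sum_q\frac{\|f^{[q]}\|^2}{1+q}\le2p.
\]
Hence $\Pr(Y>0)\ge(\E Y)^2/\E Y^2\ge p/2$. When $Y>0$ the span meets $G$.
\end{proof}

Let $\tau_A$ be the least $n\ge1$ for which the span of $\bg_1,\ldots,\bg_n$ meets $A$. Put $L=1000$. Choose $\lambda>0$ so small that the number $\tau$ of independent trials up to the first success, with success probability $e^{-2L}$, satisfies $\E e^{3\lambda\tau}\le e$. Write $\Lambda(A)=\ln\E e^{\lambda\tau_A}$ and $F(k)=k-\sqrt k$. We prove that
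\begin{equation}
k\ge L\ \text{ and }\ \mu(A)\ge e^{-k}\quad\Longrightarrow\quad\Lambda(A)\le F(k).\label{eqInd}
\end{equation}
Markov's inequality then gives $\Pr(\tau_A>n)\le e^{\max(K,L)-\lambda n}$, which proves the theorem.

We use induction on $\lceil k\rceil$. If $\mu(A)\ge e^{-2L}$, waiting for a single $\bg_i\in A$ shows that $\Lambda(A)\le1\le F(k)$. Since $F$ is increasing on $[L,\infty)$, we may therefore assume that $\mu(A)=e^{-k}$ with $k>2L$.

For $\rho\in[0,1)$ define the continuous function
\[
h_\rho(\bx)=\mu\{\bz:\rho\bx+\sqrt{1-\rho^2}\,\bz\in A\}.
\]
Suppose that $L\le k'\le k-1$, and that every point $\bx$ of a Borel set $G$ has $h_\rho(\bx)\ge e^{-k'}$ for some $\rho$. Then
\begin{equation}
\Lambda(A)\le\Lambda(G)+F(k').\label{eqComp}
\end{equation}
Indeed, condition on the vectors up to time $\tau_G$ and take $\bx\in G$ in their span. The whole span meets $A$ as soon as the span of the subsequent vectors meets $(A-\rho\bx)/\sqrt{1-\rho^2}$. This set has measure at least $e^{-k'}$, so the induction hypothesis applies to it.

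Put $\psi=e^kh_{1/2}$, so that $\int\psi\,d\mu=1$. We distinguish two cases.

\emph{Case 1: some integer $j\in[L,k/2]$ has $\mu\{\psi>e^j\}\ge e^{-j}/j^2$.}
Take $G=\{\psi>e^j\}$. As $L\le j+2\ln j\le k-1$, the induction hypothesis and (\ref{eqComp}) give
\[
\Lambda(A)\le F(j+2\ln j)+F(k-j)\le k+2\ln j-\sqrt j-\sqrt{k-j}.
\]
Since $k\ge2j$, we have $\sqrt k-\sqrt{k-j}\le(\sqrt2-1)\sqrt j$. Since $j\ge1000$, we have $2\ln j\le\sqrt j/2$. Together these give $\Lambda(A)\le F(k)$.

\emph{Case 2: there is no such $j$.}
Gaussian hypercontractivity \citep{Nelson73} states that $\|h_\rho\|_2\le\|\mathbf 1_A\|_{1+\rho^2}$. For $\rho=1/2$ it gives $\int\psi^2d\mu\le e^{2k/5}$, so the integral of $\psi$ over $\{\psi>e^{k/2}\}$ is at most $e^{-k/10}$. Adding the contributions of the levels $e^j<\psi\le e^{j+1}$ with $L\le j\le k/2$, we obtain
\begin{equation}
\int_{\{\psi>e^L\}}\psi\,d\mu\le\sum_{j\ge L}\frac e{j^2}+e^{-k/10}\le\frac12.\label{eqLow}
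\end{equation}

Let $W$ be a standard Brownian motion in $\R^d$. For $\rho\in[1/2,1)$ put
\[
Y_\rho=e^kh_\rho(W_{\rho^2}/\rho)=e^k\Pr(W_1\in A\mid W_{\rho^2}).
\]
This is a bounded continuous martingale. It starts from $\psi(2W_{1/4})$ and converges almost surely to $e^k\mathbf 1_A(W_1)$ as $\rho\to1$. On the event $Y_{1/2}\le e^L$, stop it when it reaches $2e^L<e^k$. If it never does, its limit is zero. Optional stopping and (\ref{eqLow}) show that it reaches $2e^L$ with probability at least $e^{-L}/4$. With at least this probability, therefore, $W_{\rho^2}/\rho$ enters the open set
\[
G=\{\bx:h_\rho(\bx)>e^{L-k}\text{ for some }\rho\in[0,1)\}.
\]
In the time variable $t=\ln(2\rho)\in[0,\ln2)$, the process $W_{\rho^2}/\rho$ is that of Lemma~\ref{lemOU}. Each successive triple of the $\bg_i$ thus spans a space that meets $G$ with probability at least $e^{-L}/8\ge e^{-2L}$, and so $\Lambda(G)\le1$. By (\ref{eqComp}), $\Lambda(A)\le1+F(k-L)\le F(k)$. This proves (\ref{eqInd}).\qed

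\section{Proof of Theorem~\ref{thmSign}}
\label{appSign}

We need two lemmas. The first follows the Fourier approach to sections and small ball probabilities of \citet{Ball89} and \citet{Rudelson15}. The second is the usual argument behind Gaussian range finders \citep{Halko11}.

\begin{lemma}
\label{lemBall}
Let $B$ be a matrix with $d$ columns and operator norm at most one, and let $\bs$ be a uniform sign vector. For every vector $\mathbf f$ and every $\beta\ge0$,
\[
\Pr(\|B\bs-\mathbf f\|^2\le\beta)\le e^{45000\beta}\,0.64^{\|B\|_F^2}.
\]
\end{lemma}
\begin{proof}
Let $\lambda=300$, let $\mathbf b_j$ be the nonzero columns of $B$, and put $p_j=\|\mathbf b_j\|^2\le1$. Let $\bz$ be a standard Gaussian vector and $\zeta$ a standard normal variable. The geometric Brascamp--Lieb inequality \citep{Ball89} states that
\[
\E\prod_jf_j(\bm\theta_j^\top\bz)^{p_j}\le\prod_j\big(\E f_j(\zeta)\big)^{p_j}
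\]
for $f_j\ge0$ and unit vectors with $\sum_jp_j\bm\theta_j\bm\theta_j^\top=\I$. It remains valid when this sum is $\preceq\I$, since we can add terms with $f_j\equiv1$. As $\sum_j\mathbf b_j\mathbf b_j^\top\preceq\I$, we get
\[
\E e^{-\lambda^2\|B\bs-\mathbf f\|^2/2}
=\E e^{i\lambda\bz^\top(B\bs-\mathbf f)}
\le\E\prod_j|\cos(\lambda\mathbf b_j^\top\bz)|
\le\prod_j\Big(\E|\cos(\lambda\sqrt{p_j}\,\zeta)|^{1/p_j}\Big)^{p_j}.
\]
The density $\varphi$ of $\lambda\sqrt p\,\zeta$ is unimodal, so
\[
\sum_{n\in\mathbb Z}\varphi(x+n\pi)\le\frac1\pi+\max\varphi=\frac1\pi+\frac1{\lambda\sqrt{2\pi p}}.
\]
Also $\int_{-\pi/2}^{\pi/2}(\cos x)^{1/p}dx\le\min(2,\sqrt{2\pi p})$, because $p\le1$ and $\cos x\le e^{-x^2/2}$ on this interval. Each expectation in the last product is therefore at most $2/\pi+1/\lambda<0.64$. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}
\label{lemInt}
Let $N\ge1$ be an integer, let $U$ be a subspace of dimension at most $3N$, and let $\bw\in U$. Let $T\succeq0$ vanish on $U$, with $\tr T\le b$ and $\|T\|\le b/N$. With probability at least $1-2e^{-N/2}$, the span of $16N$ independent standard Gaussian vectors contains $\bz$ with
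\[
\Pi_U\bz=\bw,\qquad\bz^\top T\bz\le4b\|\bw\|^2/N .
\]
\end{lemma}
\begin{proof}
We may assume $\bw\ne\mathbf 0$. Let $G$ have the Gaussian vectors as columns. For a $p\times n$ standard Gaussian matrix with $p\le n$, the least singular value is below $\sqrt n-\sqrt p-t$ with probability at most $e^{-t^2/2}$ \citep{Davidson01}. Except with probability $e^{-N/2}$, the map $\Pi_UG:\R^{16N}\to U$ thus has all its singular values at least $\sqrt N$. The minimum-norm solution of $\Pi_UG\bm\alpha=\bw$ then satisfies $\|\bm\alpha\|^2\le\|\bw\|^2/N$. Put $\bz=G\bm\alpha$.

The matrix $\Pi_{U^\perp}G$ is independent of $\Pi_UG$. Given the latter, $T^{1/2}\bz$ therefore has the law of $\|\bm\alpha\|T^{1/2}\bg$ with $\bg$ standard Gaussian. The function $\|T^{1/2}\bg\|$ has mean at most $\sqrt b$ and Lipschitz constant at most $\sqrt{b/N}$. By Gaussian concentration it exceeds $2\sqrt b$ with probability at most $e^{-N/2}$.
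\end{proof}

In both parts below $4K\le N\le CK/\eta^2$, so the failure probability $2e^{-N/2}$ is at most $e^{-K}$. A span of $N$ leading eigenvectors means $\R^d$ when $d\le N$, and eigenvalues beyond the $d$th are zero.

\subsection*{Part (a)}

Let $\mathcal E$ be the set of sign vectors with $e(\bs)\le\varepsilon$, and put
\[
\gamma=10^{-7},\qquad\theta=\gamma^2\eta/624,\qquad N=\lceil K/\theta^2\rceil .
\]

\emph{Step 1: a nearly opposite pair.}
Let $\bs$ be a uniform sign vector, and let $J$ contain each coordinate independently with probability $\theta$. Let $\Pi_J$ be the projection onto these coordinates, and put $\bc=\Pi_J\bs$ and $\bD=\bs-\bc$. The vector $\bc$ determines $J$. Given $\bc$, the entries of $\bD$ outside $J$ are independent uniform signs.

Reverse hypercontractivity \citep{Mossel06} states that two $\rho$-correlated uniform sign vectors, with $0\le\rho<1$, lie respectively in two given sets of measure $\alpha$ with probability at least $\alpha^{2/(1-\rho)}$. The vectors $\bD+\bc$ and $\bD-\bc$ are $(1-2\theta)$-correlated. Using the sets $\mathcal E$ and $-\mathcal E$, we find
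\[
\Pr(\bc+\bD\in\mathcal E\text{ and }\bc-\bD\in\mathcal E)\ge e^{-K/\theta}\ge e^{-\theta N}.
\]
Let $Q$ be the law of $(\bc,\bD)$ conditioned on this event, and let $\E_0$ denote expectation without conditioning. By Jensen's inequality, every function $f$ of $(\bc,\bD)$ satisfies
\begin{equation}
\E_Qf\le\theta N+\ln\E_0e^f.\label{eqChange}
\end{equation}

\emph{Step 2: the midpoint is short.}
Let $W$ be a fixed subspace of dimension at most $N$, and put $\tau_W=\tr(\Pi_W\Pi_J)$. The diagonal entries of $\Pi_W$ lie in $[0,1]$ and sum to at most $N$, so $\E_0e^{\tau_W}\le e^{2\theta N}$. With $\bg$ standard Gaussian, the inequality $\cosh x\le e^{x^2/2}$ gives
\[
\E_0\big[e^{\|\Pi_W\bc\|^2/4}\,\big|\,J\big]
=\E_\bg\E_0\big[e^{\bg^\top\Pi_W\bc/\sqrt2}\,\big|\,J\big]
\le\E_\bg e^{\|\Pi_J\Pi_W\bg\|^2/4}
=\Big|\I-\tfrac12\Pi_W\Pi_J\Pi_W\Big|^{-1/2}\le e^{\tau_W}.
\]
It follows from (\ref{eqChange}) that
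\begin{equation}
\E_Q\tau_W\le3\theta N,\qquad\E_Q\|\Pi_W\bc\|^2\le12\theta N.\label{eqShort}
\end{equation}
Let $U_0$ be the span of $N$ leading eigenvectors of $\E_Q\bc\bc^\top$. Their eigenvalues sum to at most $12\theta N$, so
\begin{equation}
\E_Q(\bc^\top\mathbf v)^2\le12\theta\|\mathbf v\|^2\quad\text{for all }\mathbf v\perp U_0.\label{eqTail}
\end{equation}

\emph{Step 3: the midpoint has a margin.}
Fix vectors $\ba_1,\ldots,\ba_N$ with span $W$. Let $r_i$ be the distance from $\ba_i$ to the span of the others. Consider a set $\mathcal T$ of $t$ indices with $r_i>0$, and let $A$ be the matrix with rows $\ba_i^\top/r_i$ for $i\in\mathcal T$. Each row is at distance at least one from the span of the other rows. The diagonal entries of $(AA^\top)^{-1}$ are the inverse squares of these distances, so $\tr(AA^\top)^{-1}\le t$. This is the negative second moment identity of \citet{Tao10}.

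Consequently, at most $\gamma t$ eigenvalues of $AA^\top$ are below $\gamma$. The right singular vectors belonging to the remaining ones span a subspace $F\subseteq W$ of dimension at least $(1-\gamma)t$. If $|\bD^\top\ba_i|\le\gamma r_i$ for all $i\in\mathcal T$, then $\gamma\|\Pi_F\bD\|^2\le\|A\bD\|^2\le\gamma^2t$. Apply Lemma~\ref{lemBall} to $B=\Pi_F(\I-\Pi_J)$, for which $\|B\|_F^2\ge(1-\gamma)t-\tau_W$. Under the unconditioned law this gives
\begin{equation}
\Pr\big(|\bD^\top\ba_i|\le\gamma r_i\text{ for all }i\in\mathcal T\;\big|\;\bc\big)
\le e^{45000\gamma t}\,0.64^{(1-\gamma)t-\tau_W}\le0.65^te^{\tau_W}.\label{eqSubset}
\end{equation}

Let $\mathcal I=\{i:\bc^\top\ba_i\le\gamma r_i\}$, which is determined by $\bc$. Let $X$ count the $i\in\mathcal I$ with $r_i>0$ and $|\bD^\top\ba_i|\le\gamma r_i$. Expanding $(1+0.04)^X$ as a sum over subsets and using (\ref{eqSubset}), we get
\[
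\E_0[1.04^X\mid\bc]\le1.026^{|\mathcal I|}e^{\tau_W}.
\]
Now apply (\ref{eqChange}) to $f=X\ln1.04-|\mathcal I|\ln1.026-\tau_W$. Since $\ln1.026/\ln1.04<2/3$ and $1/\ln1.04<26$, inequality (\ref{eqShort}) yields
\begin{equation}
\E_QX\le\tfrac23\E_Q|\mathcal I|+104\theta N.\label{eqX}
\end{equation}

Every $i\in\mathcal I$ not counted by $X$ satisfies $\bc^\top\ba_i\le|\bD^\top\ba_i|$, and this includes the case $r_i=0$. At least one of $\bc\pm\bD$ then errs on $\ba_i$. Let the $\ba_i$ now be independent copies of $\ba$, independent of $(\bc,\bD)\sim Q$. Both $\bc\pm\bD$ lie in $\mathcal E$, so $\E(|\mathcal I|-X)\le2\varepsilon N$. Together with (\ref{eqX}) this gives $\E|\mathcal I|\le(6\varepsilon+312\theta)N$. By symmetry, $\Pr(N\in\mathcal I)\le6\varepsilon+312\theta$. We can therefore fix $\ba_1,\ldots,\ba_{N-1}$, with span $U_1$, so that $r(\ba)=\operatorname{dist}(\ba,U_1)$ satisfies
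\begin{equation}
\E_Q\Pr\nolimits_\ba\big(\bc^\top\ba\le\gamma r(\ba)\big)\le6\varepsilon+312\theta.\label{eqMargin}
\end{equation}

\emph{Step 4: moving the midpoint into the random subspace.}
Let $\mathbf v(\ba)=\Pi_{U_1^\perp}\ba/r(\ba)$, with $\mathbf v=\mathbf 0$ when $r(\ba)=0$. Let $U_2$ be the span of $N$ leading eigenvectors of $\E\mathbf v\mathbf v^\top$, and put
\[
U=U_0+U_1+U_2,\qquad T=\Pi_{U^\perp}\E(\mathbf v\mathbf v^\top)\Pi_{U^\perp}.
\]
Then $\dim U\le3N$, $\tr T\le1$ and $\|T\|\le1/N$. Define
\[
\Psi(\bc)=\Pr\nolimits_\ba\big(\bc^\top\ba\le\gamma r(\ba)\big)+\frac2{\gamma^2}\Big(\bc^\top T\bc+\frac{4\|\Pi_U\bc\|^2}N\Big).
\]
By (\ref{eqTail}), $\E_Q\bc^\top T\bc\le12\theta$. Splitting $U$ into three orthogonal subspaces and using (\ref{eqShort}) gives $\E_Q\|\Pi_U\bc\|^2\le36\theta N$. With (\ref{eqMargin}) we obtain
\[
\E_Q\Psi\le6\varepsilon+312(1+\gamma^{-2})\theta\le6\varepsilon+\eta .
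\]
Fix $\bc$ with $\Psi(\bc)\le6\varepsilon+\eta$. Nothing chosen so far depends on $Z$. By Lemma~\ref{lemInt}, with probability at least $1-e^{-K}$ there is $\bz\in Z$ with $\bz-\bc\perp U$ and $\bz^\top T\bz\le4\|\Pi_U\bc\|^2/N$. This vector satisfies
\[
\bz^\top\ba=\bc^\top\ba+r(\ba)\,(\bz-\bc)^\top\Pi_{U^\perp}\mathbf v(\ba).
\]
If $\bz^\top\ba\le0$, then either $\bc^\top\ba\le\gamma r(\ba)$ or $|(\bz-\bc)^\top\Pi_{U^\perp}\mathbf v(\ba)|>\gamma$. By Markov's inequality the second event has probability at most
\[
\gamma^{-2}(\bz-\bc)^\top T(\bz-\bc)\le2\gamma^{-2}(\bc^\top T\bc+\bz^\top T\bz).
\]
Hence $e(\bz)\le\Psi(\bc)\le6\varepsilon+\eta$.

\subsection*{Part (b)}

Now let $\mathcal E$ be the set of sign vectors with $R(\bs)\le\varepsilon$, and fix $\bs_0\in\mathcal E$. Let $\Gamma=\E\ba\ba^\top$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The triangle inequality in $L^2$ gives $(\bs-\bs_0)^\top\Gamma(\bs-\bs_0)\le4\varepsilon$ for all $\bs\in\mathcal E$. Let $B$ be the symmetric matrix with the eigenvectors of $\Gamma$ and the eigenvalues $\min(1,\sqrt{K\lambda_i/\varepsilon})$. Then $\|B\bs-B\bs_0\|^2\le4K$ on $\mathcal E$. Lemma~\ref{lemBall} gives $e^{-K}\le e^{180000K}\,0.64^{\|B\|_F^2}$, that is,
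\[
\sum_i\min(1,K\lambda_i/\varepsilon)\le C_0K
\]
for a universal $C_0\ge1$. Put $N=\lceil72C_0K/\eta^2\rceil$. At most $N$ terms of this sum equal one, so $\sum_{i>N}\lambda_i\le C_0\varepsilon$ and $\lambda_{2N}\le C_0\varepsilon/N$.

Let $\bw$ be the mean of $\mathcal E$. By convexity, $R(\bw)\le\varepsilon$. By Jensen's inequality,
\[
\|\bw\|^2=\E[\bw^\top\bs\mid\bs\in\mathcal E]\le K+\ln\E e^{\bw^\top\bs}\le K+\|\bw\|^2/2,
\]
so $\|\bw\|^2\le2K$. Let $U$ be spanned by $\bw$ and $2N$ leading eigenvectors of $\Gamma$. Apply Lemma~\ref{lemInt} with $T=\Pi_{U^\perp}\Gamma\Pi_{U^\perp}$ and $b=C_0\varepsilon$. With probability at least $1-e^{-K}$ it provides $\bz\in Z$ with
\[
(\bz-\bw)^\top\Gamma(\bz-\bw)=\bz^\top T\bz\le8C_0\varepsilon K/N\le\eta^2\varepsilon/9.
\]
The triangle inequality now gives $R(\bz)\le(1+\eta/3)^2\varepsilon\le(1+\eta)\varepsilon$.\qed

\end{document}
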